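\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Hh}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}

\title[Polynomial Decision Rules and Dimension Lower Bounds]{Near-Optimality of Polynomial Decision Rules and Dimension Lower Bounds for Robust Two-Stage Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

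\begin{abstract}
In this paper, we ask how much is gained in robust two-stage convex polynomial multiobjective optimization with fixed linear recourse when affine decision rules are replaced by an arbitrary linear space of rules.
If the uncertainty set is a box, a Euclidean ball or a product of balls, we prove that polynomial rules are nearly optimal on every problem.
For each weight vector, a space spanned by $D$ bounded Borel functions and composed with a random orthogonal symmetry of the set is, with probability at least $1-\delta$, no better than polynomials of degree $O(\eps^{-1}\log(ND/(\delta\eps)))$ on the set shrunk by the factor $1-\eps$. Here $N$ is the number of objectives and constraints.
The order $\eps^{-1}\log D$ is necessary in general, and the result fails for the cross-polytope.
We then construct a linear problem with $s$ uncertain parameters and $O(s)$ variables, constraints and objectives on which every $D$-dimensional space, even one designed for this problem, misses a Geoffrion properly efficient point by a factor $\Omega(\sqrt s/\log(sD))$.
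The same holds for affine rules on every $D$-dimensional spectrahedral lift of the uncertainty set.
On explicit problems of polynomial size, moment lifts match the bound up to a logarithmic factor, for approximation factors between any fixed positive power of $s$ and $\sqrt s$.
\end{abstract}

\maketitle

\section{Introduction}
Many planning problems have several conflicting objectives, and part of their data becomes known only after a first decision has been taken. Adjustable robust optimization \cite{BGGN} lets the later decisions depend on the observed data. To obtain a finite model, this dependence is usually restricted to a linear space of functions. Common choices are affine rules \cite{BGGN}, polynomial rules \cite{BIP}, and rules that are affine in lifted parameters \cite{CZ,GWK}.

We consider the robust two-stage convex polynomial multiobjective problem
\begin{equation}\label{TCP}\tag{TCP}
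\begin{aligned}
\min_{x\in\R^n,\ y(\cdot)}\quad
&\Bigl(\sup_{u\in U}\{f_1(x,u)+v_1^\top y(u)\},\ldots,\sup_{u\in U}\{f_p(x,u)+v_p^\top y(u)\}\Bigr)\\
\text{s.t.}\quad
&g_j(x,u)+\theta_j^\top y(u)\le0,\quad j=1,\ldots,q,\ \forall u\in U.
\end{aligned}
\end{equation}
The set $U\subseteq\R^s$ is compact and convex, $y:U\to\R^m$ is the decision rule, and $v_r,\theta_j\in\R^m$ are fixed. The functions $f_r$ and $g_j$ are polynomials that are affine in $u$ and, for each $u\in U$, convex in $x$.

Jiang, Hong and Yang \cite{JHY} study \eqref{TCP} with affine rules. When $U$ is a strictly feasible spectrahedron and the data are SOS-convex, they compute every positive weighted sum of the objectives exactly by a moment-SDP and recover Geoffrion properly efficient solutions from it. Under these hypotheses, the restriction to affine rules is the only source of error. Their theory can also be applied to a higher-dimensional spectrahedron that projects onto $U$, and it then produces nonlinear rules. We ask how far such a change of the rule space can improve the result.

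For one problem and one weight vector the answer is trivial, because the components of an optimal rule span a space of dimension at most $m$. The question has content in two situations. The space may have to be chosen without knowing how the problem is oriented relative to $U$. Or it may be designed for the problem but have to serve the entire Pareto front. We treat both.

The lower bounds known to us concern particular constructions. For covering problems, Bertsimas and Goyal \cite{BG} show that affine rules can lose almost the square root of the number of constraints. Ben-Tal, El Housni and Goyal \cite{BEG} obtain a square-root bound for piecewise affine rules built from dominating polytopes with polynomially many vertices. El Housni and Goyal \cite{EG} prove limitations of piecewise static rules, and Thom\"a, Schiffer and Wiesemann \cite{TSW} show that the tractable piecewise affine rules of \cite{GWK} do not improve on affine rules in robust problems. These results leave open whether other basis functions do much better.

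Our approach is inspired by work outside robust optimization. Razborov \cite{Raz} and Sherstov \cite{She} bound the approximate rank of structured matrices in terms of polynomial degree. Related dimension arguments limit learning with fixed features \cite{KMS,YS}. The papers \cite{CLRS,LRS} show that standard hierarchies are optimal among small linear and semidefinite relaxations of constraint satisfaction problems. In our setting there is no prescribed function to approximate, the rules have no a priori bound, and the constraints must hold exactly. Our hard problem is built from Kashin representations \cite{Kas,LV}. It amounts to containment in a zonotope, for which oracle lower bounds of square-root order are given in \cite{ERRS}.

\subsection*{Contributions}
Put $N:=p+q$. The main results are the following.
\begin{itemize}
\item[(C1)] Let $U$ be a product of Euclidean balls, which includes the box and the ball. On every problem \eqref{TCP} and for each weight vector, a randomly oriented $D$-dimensional space of bounded Borel rules on $U$ is, with probability at least $1-\delta$, no better than polynomials of degree $O(\eps^{-1}\log(ND/(\delta\eps)))$ on $(1-\eps)U$. For problems that share the symmetries of $U$, a deterministic version holds for the whole Pareto front. No Slater condition is needed. Examples show that the order $\eps^{-1}\log D$ is sharp and that the assumption on $U$ cannot be omitted.
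\item[(C2)] For the box and for the ball, we construct a linear problem with $O(s)$ variables, constraints and objectives on which every $D$-dimensional space loses a factor $\Omega(\sqrt s/\log(sD))$ at some Geoffrion properly efficient point. Quadratic rules lose at most $\sqrt s$. Hence no spectrahedral lift of polynomial dimension improves on them by more than a logarithmic factor on this problem.
\item[(C3)] For each fixed $k\ge2$, we give an explicit problem of size $O(s^k)$ on which the bound is nearly attained. For $C s^{1/(2k)}\le\kappa\le\sqrt s$, with $C$ depending on $k$, the logarithm of the least dimension that approximates the Pareto front within a factor $\kappa$ is $\sqrt s/\kappa$ up to logarithmic factors. The upper bound is achieved by the method of \cite{JHY} on a moment lift.
\end{itemize}

\subsection*{Outline}
Sect.~\ref{sect:2} defines rule spaces and lifts and proves an estimate for harmonic extensions. Sect.~\ref{sect:3} establishes the near-optimality of polynomial rules and examines its hypotheses. Sect.~\ref{sect:4} contains the dimension lower bound and the matching moment lifts. Sect.~\ref{sect:5} concludes the paper.

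\section{Preliminaries}\label{sect:2}
We write $\|\cdot\|$ for the Euclidean norm, $\B^s$ for its unit ball, $Q:=[-1,1]^s$ for the box, and $x\odot u$ for the componentwise product. The space of polynomials in $u$ of degree at most $d$ is denoted by $\Pol_d$, so that $\dim\Pol_d\le(s+1)^d$. The space of all real functions on $U$ is denoted by $\A$.

\begin{definition}[Upper image of a rule space]
Let $\V$ be a linear subspace of $\A$ and let $U'\subseteq U$. The upper image $\Y(\V,U')$ consists of all $z\in\R^p$ for which there are $x\in\R^n$ and $y\in\V^m$ with
\begin{equation}\label{eq:system}
f_r(x,u)+v_r^\top y(u)\le z_r,\qquad g_j(x,u)+\theta_j^\top y(u)\le0
\end{equation}
for all $r$, $j$ and $u\in U'$. For $\alpha\in\R^p_{++}$, let
\[
\val_\alpha(\V,U'):=\inf\{\alpha^\top z\mid z\in\Y(\V,U')\}.
\]
\end{definition}

The fully adjustable problem corresponds to $\V=\A$, and the model of \cite{JHY} to $\V=\Pol_1$. By Geoffrion's theorem \cite{Geo}, a minimizer of $\alpha^\top z$ over an upper image is properly efficient, with trade-off bound $(p-1)\max_{r,r'}\alpha_r/\alpha_{r'}$. For nonnegative objectives and $\kappa\ge1$, the inclusion $\kappa\Y(\A,U)\subseteq\Y(\V,U)$ says that $\V$ approximates the entire Pareto front within the factor $\kappa$.

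\begin{definition}[Spectrahedral lift]
A spectrahedral lift of $U$ of dimension $\tilde s$ is a bounded spectrahedron $\widetilde U\subseteq\R^{\tilde s}$ with an affine map $\pi$ such that $\pi(\widetilde U)=U$. Its upper image $\Y_{\rm aff}(\widetilde U)$ is obtained by replacing $u$ with $\pi(\tilde u)$ in $f_r$ and $g_j$, taking $y$ affine in $\tilde u$, and imposing \eqref{eq:system} for all $\tilde u\in\widetilde U$.
\end{definition}

\begin{lemma}\label{lem:lift}
For every spectrahedral lift of dimension $\tilde s$, there is a space $\V$ of bounded Borel functions with $\dim\V\le\tilde s+1$ and $\Y_{\rm aff}(\widetilde U)\subseteq\Y(\V,U)$.
\end{lemma}

\begin{proof}
Let $\varsigma(u)$ be the point of least norm in $\widetilde U\cap\pi^{-1}(u)$. The map $\varsigma$ is bounded and semialgebraic. Take the span of $1,\varsigma_1,\ldots,\varsigma_{\tilde s}$ and substitute $\tilde u=\varsigma(u)$.
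\end{proof}

We use the following case of \cite[Theorem~21.3]{Roc}.

\begin{lemma}\label{lem:alt}
Let $\mathcal C$ be a nonempty compact convex subset of a Euclidean space, and let $(h_i)_{i\in I}$ be any family of finite convex functions on that space. Either some point of $\mathcal C$ satisfies $h_i\le0$ for all $i$, or there are $\lambda_i\ge0$, finitely many of them nonzero, such that $\sum_i\lambda_ih_i>0$ on $\mathcal C$.
\end{lemma}

Now suppose that
\begin{equation}\label{eq:product}
U=\B^{s_1}\times\cdots\times\B^{s_K},\qquad s_1+\cdots+s_K=s.
\end{equation}
The set $E$ of extreme points of $U$ is a product of spheres. We give it the uniform probability measure and write $\|\cdot\|_{L^2}$ for the associated norm. The group $\Gamma:=O(s_1)\times\cdots\times O(s_K)$ acts transitively on $E$. Let $\mathbb P$ be its Haar probability measure and $\mathbb P^*$ the induced outer measure, which is continuous along increasing unions. We put $\V\circ\gamma:=\{\phi\circ\gamma\mid\phi\in\V\}$. A space $\V$ is called \emph{admissible} if its elements are bounded and Borel on $E$. For the box, $\Gamma$ is the group of sign changes and every space is admissible.

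We recall some facts on spherical harmonics \cite[Chapters~1 and~5]{ABR}, applied in each block. Every $\phi\in L^2(E)$ has an orthogonal expansion $\phi=\sum_{\beta\in\mathbb N^K}\phi_\beta$. Here $\phi_\beta$ is a polynomial that is harmonic and homogeneous of degree $\beta_b$ in the $b$-th block of variables, for each $b$. For $u=(u^1,\ldots,u^K)\in\operatorname{int}U$, define
\[
\Hh\phi(u):=\sum_\beta\phi_\beta(u),\qquad \Hh_d\phi:=\sum_{|\beta|\le d}\phi_\beta\in\Pol_d.
\]
The function $\Hh\phi$ is the integral of $\phi(\xi)$ against the positive kernel $\prod_b(1-\|u^b\|^2)\|u^b-\xi^b\|^{-s_b}$. In a block of dimension one, the factor is simply $1+u^b\xi^b$. Hence $\Hh\phi\ge0$ whenever $\phi\ge0$. For $d\ge1$, both $\Hh$ and $\Hh_d$ fix affine functions and commute with $\Gamma$. Homogeneity and orthogonality give
\begin{equation}\label{eq:parseval}
\int_\Gamma\bigl(\Hh\phi(\gamma u)\bigr)^2\,d\mathbb P(\gamma)=\sum_\beta\|\phi_\beta\|_{L^2}^2\prod_{b=1}^K\|u^b\|^{2\beta_b}.
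\end{equation}

The next lemma shows that, after smoothing, all functions of a low-dimensional space are close to polynomials at most points.

\begin{lemma}\label{lem:tail}
Let $\V$ be admissible with $\dim\V\le D$, and let $d\ge1$. There is a continuous function $\Delta:\operatorname{int}U\to\R_+$ such that
\begin{equation}\label{eq:tail1}
|\Hh\phi(u)-\Hh_d\phi(u)|\le\Delta(u)\|\phi\|_{L^2},\qquad\forall\phi\in\V+\Pol_1,\ \forall u\in\operatorname{int}U,
\end{equation}
\begin{equation}\label{eq:tail2}
\int_\Gamma\Delta(\gamma u)^2\,d\mathbb P(\gamma)\le D\rho^{2(d+1)},\qquad\forall\rho\in(0,1),\ \forall u\in\rho U.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathsf T$ be the orthogonal projection of $L^2(E)$ onto the components with $|\beta|>d$. Then $\Hh-\Hh_d=\Hh\mathsf T$ and $\mathsf T\Pol_1=\{0\}$. Choose an orthonormal basis $\psi_1,\ldots,\psi_{D'}$ of $\mathsf T\V$, where $D'\le D$, and put
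\[
\Delta:=\Bigl(\sum_{i=1}^{D'}(\Hh\psi_i)^2\Bigr)^{1/2}.
\]
For $\phi\in\V+\Pol_1$ we have $\mathsf T\phi=\sum_ic_i\psi_i$ with $\|c\|\le\|\phi\|_{L^2}$, so \eqref{eq:tail1} follows from the Cauchy--Schwarz inequality. Applying \eqref{eq:parseval} to each $\psi_i$ gives \eqref{eq:tail2}.
\end{proof}

\section{Near-Optimality of Polynomial Decision Rules}\label{sect:3}
This section compares an arbitrary rule space with the polynomial spaces $\Pol_d$, which are invariant under $\Gamma$. Recall that $N=p+q$.

\begin{theorem}[Near-optimality of polynomial rules]\label{thm:main}
Consider any problem \eqref{TCP} with $U$ as in \eqref{eq:product}. Let $\V$ be admissible with $\dim\V\le D$, let $\eps\in(0,1)$ and $d\ge1$, and set
\begin{equation}\label{eq:delta}
\delta:=16N^3D\,\eps^{-2}e^{-\eps(d+1)}.
\end{equation}
If a closed convex set $T\subseteq\R^p$ does not meet $\Y(\Pol_d,(1-\eps)U)$, then
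\[
\mathbb P^*\{\gamma\in\Gamma\mid\Y(\V\circ\gamma,U)\cap T\ne\varnothing\}\le\delta.
\]
\end{theorem}

\begin{proof}
Write the $N$ inequalities in \eqref{eq:system} as
\[
c_j(x,z,u)+w_j^\top y(u)\le0,\qquad j=1,\ldots,N.
\]
Each $c_j$ is affine in $u$ and, for $u\in U$, convex in $(x,z)$. Let $S$ be the set of $\gamma$ in the statement, and suppose that $\mathbb P^*(S)>\delta$. Put $\eta:=\eps/2$. For $u\in(1-\eps)U$, write $u':=u/(1-\eta)$. Since $1-\eps\le(1-\eta)^2$, we have $u'\in(1-\eta)U$. Let $\Delta$ be given by Lemma~\ref{lem:tail}.

We first construct a polynomial rule for each $\gamma\in S$. Choose $x\in\R^n$, $z\in T$ and $y\in(\V\circ\gamma)^m$ satisfying the inequalities on $U$. Define the slacks and their norms by
\[
\sigma_j(\xi):=-c_j(x,z,\xi)-w_j^\top y(\xi)\ge0\quad(\xi\in E),\qquad M_j:=\|\sigma_j\|_{L^2}.
\]
For each $j$, pick $\xi_j\in E$ with $\sigma_j(\xi_j)\ge M_j$, and let
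\[
\bar y:=\frac1{2N}\sum_{i=1}^N\bigl(y(\xi_i)+y(-\xi_i)\bigr).
\]
Because $c_j$ is affine in $u$,
\begin{equation}\label{eq:reserve}
-c_j(x,z,0)-w_j^\top\bar y=\frac1{2N}\sum_{i=1}^N\bigl(\sigma_j(\xi_i)+\sigma_j(-\xi_i)\bigr)\ge\frac{M_j}{2N}.
\end{equation}
Next, $\sigma_j\circ\gamma^{-1}\in\V+\Pol_1$ and $\Hh\sigma_j\ge0$. Hence \eqref{eq:tail1} yields
\begin{equation}\label{eq:trunc}
-c_j(x,z,u')-w_j^\top\Hh_dy(u')=\Hh_d\sigma_j(u')\ge-M_j\Delta(\gamma u'),
\end{equation}
where $\Hh_d$ acts on each component of $y$. Define $\hat y\in\Pol_d^m$ by
\[
\hat y(u):=(1-\eta)\Hh_dy(u')+\eta\bar y.
\]
Combining \eqref{eq:trunc} and \eqref{eq:reserve} with the weights $1-\eta$ and $\eta$, we obtain
\begin{equation}\label{eq:violation}
c_j(x,z,u)+w_j^\top\hat y(u)\le M_j\Bigl(\Delta(\gamma u')-\frac{\eps}{4N}\Bigr),\qquad\forall j,\ \forall u\in(1-\eps)U.
\end{equation}
Denote the triple $(x,z,\hat y)$ by $X^\gamma$. It lies in the finite-dimensional space $\R^n\times\R^p\times\Pol_d^m$.

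We next show that a point in the closed convex hull of these triples is exactly feasible. The sets $S_R:=\{\gamma\in S\mid\|X^\gamma\|\le R\}$ increase to $S$, so $\mathbb P^*(S_R)>\delta$ for some $R$. Let $\mathcal C$ be the closed convex hull of $\{X^\gamma\mid\gamma\in S_R\}$. It is compact, and the $z$-component of each of its points belongs to $T$. By the assumption on $T$, no point of $\mathcal C$ satisfies all the inequalities on $(1-\eps)U$. Lemma~\ref{lem:alt} therefore gives finitely many multipliers $\lambda_{j,u}\ge0$, with $u\in(1-\eps)U$, such that
\begin{equation}\label{eq:cert}
\sum_{j,u}\lambda_{j,u}\bigl(c_j(x,z,u)+w_j^\top\hat y(u)\bigr)>0,\qquad\forall(x,z,\hat y)\in\mathcal C.
\end{equation}

For each $j$ with $\Lambda_j:=\sum_u\lambda_{j,u}>0$, put
\[
A_j(\gamma):=\frac1{\Lambda_j}\sum_u\lambda_{j,u}\Delta(\gamma u').
\]
Jensen's inequality and \eqref{eq:tail2} give
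\[
\int_\Gamma A_j^2\,d\mathbb P\le D(1-\eta)^{2(d+1)}\le De^{-\eps(d+1)}.
\]
By Markov's inequality and a union bound, the set on which $A_j>\eps/(4N)$ for some $j$ has measure at most $\delta$. Some $\gamma\in S_R$ lies outside this set. By \eqref{eq:violation}, the left-hand side of \eqref{eq:cert} at $X^\gamma$ is at most
\[
\sum_{j:\,\Lambda_j>0}\Lambda_jM_j\Bigl(A_j(\gamma)-\frac{\eps}{4N}\Bigr)\le0.
\]
This contradicts \eqref{eq:cert} and completes the proof.
\end{proof}

Taking half-spaces for $T$ gives a statement about weighted sums.

\begin{corollary}\label{cor:weights}
Under the assumptions of Theorem~\ref{thm:main}, every $\alpha\in\R^p_{++}$ satisfies
\[
\mathbb P^*\bigl\{\gamma\in\Gamma\mid\val_\alpha(\V\circ\gamma,U)<\val_\alpha(\Pol_d,(1-\eps)U)\bigr\}\le\delta.
\]
\end{corollary}

\begin{proof}
If the polynomial value is $-\infty$, the set is empty. Otherwise, apply Theorem~\ref{thm:main} to $T=\{z\mid\alpha^\top z\le\nu\}$ and let $\nu$ increase to that value from below.
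\end{proof}

We call \eqref{TCP} \emph{symmetric} if, for each $\gamma\in\Gamma$, there is an invertible affine map $B_\gamma$ of $\R^n$ such that the substitution $(x,u)\mapsto(B_\gamma x,\gamma^{-1}u)$ permutes the functions $f_r(x,u)+v_r^\top y$ and permutes the functions $g_j(x,u)+\theta_j^\top y$. For such problems the randomness can be removed, so $\V$ may be designed with full knowledge of the data.

\begin{corollary}\label{cor:sym}
Let \eqref{TCP} be symmetric, with $U$ as in \eqref{eq:product}. Let $\V$ be admissible with $\dim\V\le D$, and suppose that $\kappa\Y(\A,U)\subseteq\Y(\V,U)$ for some $\kappa\ge1$. Then, for $\eps\in(0,1)$,
\[
\kappa\Y(\A,U)\subseteq\Y(\Pol_d,(1-\eps)U)\quad\text{whenever}\quad d\ge\frac1\eps\ln\frac{16N^3D}{\eps^2}.
\]
\end{corollary}

\begin{proof}
The map $(x,y)\mapsto(B_\gamma x,y\circ\gamma)$ preserves feasibility and acts on the objective vector by a permutation matrix $\Pi_\gamma$. Thus $\Pi_\gamma\Y(\V,U)\subseteq\Y(\V\circ\gamma,U)$. Likewise $\Pi_\gamma\Y(\A,U)\subseteq\Y(\A,U)$, with equality because $\Pi_\gamma$ has finite order. So each $z\in\kappa\Y(\A,U)$ belongs to $\Y(\V\circ\gamma,U)$ for all $\gamma$. Since $\delta<1$, Theorem~\ref{thm:main} with $T=\{z\}$ gives the claim.
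\end{proof}

The next example shows that the factors $\eps^{-1}$ and $\log D$ in the degree are both needed, and that they multiply. In this example and the following one, the single objective is zero and only feasibility is at issue.

\begin{example}\label{ex:parity}
Let $1\le k\le J$, $s=kJ$ and $U=Q$. Split $u$ into $J$ groups $u^1,\ldots,u^J$ of length $k$, and write $\chi(a):=a_1\cdots a_k$. Use second-stage variables $y_w$, $w\in\{\pm1\}^J$, and the constraints
\[
y_w\ge0,\qquad\sum_wy_w=1,\qquad\chi(a)\sum_ww_by_w\ge1-k+\langle a,u^b\rangle
\]
for all $b\le J$ and $a\in\{\pm1\}^k$. The rule $y_w(u)=2^{-J}\prod_b(1+w_b\chi(u^b))$ is feasible. Indeed, $\sum_ww_by_w=\chi(u^b)$, so the last inequality is multilinear in $u^b$, and it holds at the vertices. The components of this rule span a $\Gamma$-invariant space of dimension $D=2^J$, and $N\le2^{2J+1}$. For $\eps=1/(2k)$, Theorem~\ref{thm:main} guarantees a polynomial rule of degree $O(\eps^{-1}\log D)$ on $(1-\eps)Q$.

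Conversely, let $y\in\Pol_d^m$ be feasible on $(1-\eps)Q$. Let $\xi$ be uniform on $\{\pm1\}^s$, and put
\[
\omega_b:=\chi(\xi^b),\qquad\psi_w(\omega):=\E\bigl[y_w((1-\eps)\xi)\mid\omega\bigr]\ge0.
\]
A multilinear monomial in $\xi$ has zero conditional expectation unless it is a product of complete groups. Hence $\deg\psi_w\le d/k$. The constraints with $a=\xi^b$ give
\[
\sum_w\E\bigl[\psi_w\langle w,\omega\rangle\bigr]\ge\frac J2,\qquad\sum_w\E\psi_w=1.
\]
So for some $w$ the density $\psi:=\psi_w/\E\psi_w$ satisfies $\E[\psi\langle w,\omega\rangle]\ge J/2$. A polynomial $\phi$ on the discrete cube satisfies $\|\phi\|_{L^2}\le e^{\deg\phi}\|\phi\|_{L^1}$ \cite[Theorem~9.22]{OD}. The Jensen and Cauchy--Schwarz inequalities now give
\[
e^{J/8}\le\E\bigl[\psi\,e^{\langle w,\omega\rangle/4}\bigr]\le e^{d/k}\bigl(\cosh\tfrac12\bigr)^{J/2}\le e^{d/k+J/16}.
\]
Therefore $d\ge kJ/16=\eps^{-1}(\log_2D)/32$.
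\end{example}

Theorem~\ref{thm:main} does not extend to all spectrahedra, even to highly symmetric ones.

\begin{example}
Let $s\ge4$ and $U=\{u\mid\|u\|_1\le1\}$. Consider the constraints $y_\ell\ge\pm u_\ell$ for all $\ell$ and $\sum_\ell y_\ell\le1$. The rule $y_\ell=|u_\ell|$ is feasible. Its components span an $s$-dimensional space that is invariant under all linear symmetries of $U$.

Let $y\in\Pol_d^s$ be feasible on $U/2$, and choose $\ell$ with $y_\ell(0)\le1/s$. The even part of $\tau\mapsto y_\ell(\tau e_\ell/2)$ has the form $\psi(\tau^2)$, where $\deg\psi\le d/2$ and $\psi([0,1])\subseteq[0,1]$. The Markov inequality for polynomials \cite[Chapter~5]{BE} gives $|\psi'|\le d^2/4$ on $[0,1]$. Hence
\[
\frac\tau2\le\psi(\tau^2)\le\frac1s+\frac{d^2\tau^2}4,\qquad0\le\tau\le1.
\]
Taking $\tau=4/s$ yields $d\ge\sqrt s/2$, whereas $\log(ND)=O(\log s)$.
\end{example}

\section{Dimension Lower Bounds and Moment Lifts}\label{sect:4}
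In this section, $U$ is either the box $Q$ or the ball $\sqrt s\,\B^s$. In both cases $Q\subseteq U\subseteq\sqrt s\,\B^s$. Fix $a_1,\ldots,a_m\in\{\pm1\}^s$ such that
\begin{equation}\label{eq:kashin}
\frac1m\sum_{i=1}^m|\langle a_i,w\rangle|\ge\frac13\|w\|,\qquad\forall w\in\R^s.
\end{equation}
We call the family \emph{$2k$-wise independent} if, for a uniformly random index $i$, any set of at most $2k$ coordinates of $a_i$ consists of independent uniform signs. Explicit families of this kind with $m\le2(2s)^k$ are constructed in \cite{ABI}. The following lemma is a standard form of Kashin's theorem \cite{Kas}.

\begin{lemma}
Condition \eqref{eq:kashin} holds for some family with $m=100s$. It also holds for every $2k$-wise independent family with $k\ge2$.
\end{lemma}

\begin{proof}
Let $a$ have $4$-wise independent uniform signs as coordinates, and let $\|w\|=1$. Then $\E\langle a,w\rangle^2=1$ and $\E\langle a,w\rangle^4\le3$, so H\"older's inequality gives $\E|\langle a,w\rangle|\ge1/\sqrt3$. This proves the second claim.

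For the first, draw the $a_i$ independently and uniformly, and let $\epsilon_i$ be further independent signs. Symmetrization and the contraction principle \cite[Theorem~4.12 and its proof]{LT} give
\[
\E\sup_{\|w\|=1}\Bigl(\E|\langle a,w\rangle|-\frac1m\sum_i|\langle a_i,w\rangle|\Bigr)\le2\,\E\Bigl\|\frac1m\sum_i\epsilon_ia_i\Bigr\|\le2\sqrt{\frac sm}=\frac15.
\]
It remains to note that $1/\sqrt3-1/5>1/3$.
\end{proof}

With first-stage variables $(x,t)\in\R^s\times\R$, consider
\begin{equation}\label{EP}\tag{EP}
\begin{aligned}
\min_{x,\,t,\,y(\cdot)}\quad&(1-x_1,\ 1+x_1,\ \ldots,\ 1-x_s,\ 1+x_s,\ t)\\
\text{s.t.}\quad&\|x\|_\infty\le1,\qquad\|y(u)\|_\infty\le t,\\
&\Bigl\|\frac1m\sum_{i=1}^my_i(u)a_i-x\odot u\Bigr\|_\infty\le\frac ts,\qquad\forall u\in U.
\end{aligned}
\end{equation}
Writing each norm bound as linear inequalities gives an instance of \eqref{TCP} with $N=6s+2m+1$ and nonnegative objectives. The data are affine in $(x,t)$, hence SOS-convex, and $(x,t,y)=(0,1,0)$ is a Slater point. All hypotheses of \cite{JHY} therefore hold.

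For $\omega\in\{\pm1\}^s$, let $\alpha^\omega$ be the weight vector that gives weight $1$ to $t$ and to each $1-\omega_\ell x_\ell$, and weight $1/\sqrt s$ to each $1+\omega_\ell x_\ell$. The weighted sum is
\begin{equation}\label{eq:wsum}
\bigl(s-\langle\omega,x\rangle\bigr)+\frac{s+\langle\omega,x\rangle}{\sqrt s}+t.
\end{equation}
Let $\mathbf1$ denote the vector of ones.

\begin{lemma}\label{lem:values}
For problem \eqref{EP}, the following statements hold.
\begin{itemize}
\item[(i)] For every $\omega$, the value $\val_{\alpha^\omega}(\A,U)$ is attained and is at most $5\sqrt s$.
\item[(ii)] For every $d\ge1$, we have $\val_{\alpha^{\mathbf1}}(\Pol_d,Q/2)\ge s/(4d)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The left-hand side of \eqref{eq:kashin} is the support function of the zonotope $\{\frac1m\sum_iy_ia_i\mid\|y\|_\infty\le1\}$. This zonotope therefore contains $\frac13\B^s$. As $\|\omega\odot u\|\le\sqrt s$ on $U$, the pair $(x,t)=(\omega,3\sqrt s)$ admits a feasible rule, and \eqref{eq:wsum} equals $5\sqrt s$ there. The set of feasible pairs $(x,t)$ is an intersection of polyhedra, one for each $u$. It is closed, and \eqref{eq:wsum} has bounded sublevel sets on it.

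(ii) By Bernstein's inequality \cite[Chapter~5]{BE}, a univariate polynomial of degree at most $d$ that is bounded by $c$ on $[-1,1]$ has derivative at most $dc$ at the origin. Applying this along the diagonals of $Q/2$, we see that
\[
\|\nabla\phi(0)\|_1\le2d\max_{Q/2}|\phi|,\qquad\forall\phi\in\Pol_d.
\]
Let $(x,t,y)$ be feasible on $Q/2$ with $y\in\Pol_d^m$, and put $\varrho(u):=\frac1m\sum_iy_i(u)a_i-x\odot u$. Then
\[
x_\ell=\frac1m\sum_ia_{i\ell}\,\partial_\ell y_i(0)-\partial_\ell\varrho_\ell(0).
\]
Summing over $\ell$ gives $\langle\mathbf1,x\rangle\le2dt+s\cdot2dt/s=4dt$. Since $s-\langle\mathbf1,x\rangle\ge0$, the weighted sum is at least
\[
\frac{s-\langle\mathbf1,x\rangle}{4d}+\frac{\langle\mathbf1,x\rangle}{4d}=\frac s{4d}.\qedhere
\]
\end{proof}

\begin{theorem}[Dimension lower bound]\label{thm:lower}
Consider \eqref{EP} with any family satisfying \eqref{eq:kashin}. Let $\V$ be any space of real functions on $U$ with $\dim\V\le D$, where $D\ge1$, and let $\kappa>0$. The proportion of $\omega\in\{\pm1\}^s$ for which
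\begin{equation}\label{eq:good}
\val_{\alpha^\omega}(\V,U)\le\kappa\val_{\alpha^\omega}(\A,U)
\end{equation}
is at most
\[
64N^3D\exp\Bigl(-\frac{\sqrt s}{40\kappa}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $d$ be the largest integer smaller than $\sqrt s/(20\kappa)$. If $d=0$, the bound exceeds one. Assume that $d\ge1$, and identify $\omega$ with the corresponding sign change.

The map $(x,t,y)\mapsto(\omega\odot x,t,y\circ\omega)$ preserves feasibility on $Q$ and carries the weighted sum for $\alpha^\omega$ to that for $\alpha^{\mathbf1}$. If $\omega$ satisfies \eqref{eq:good}, then $Q\subseteq U$ and Lemma~\ref{lem:values} give
\[
\val_{\alpha^{\mathbf1}}(\V\circ\omega,Q)\le\val_{\alpha^\omega}(\V,U)\le5\kappa\sqrt s<\frac s{4d}\le\val_{\alpha^{\mathbf1}}(\Pol_d,Q/2).
\]
Apply Corollary~\ref{cor:weights} on the box with $\eps=1/2$. The proportion of such $\omega$ is at most $64N^3De^{-(d+1)/2}$, and $d+1\ge\sqrt s/(20\kappa)$.
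\end{proof}

For each $\omega$, let $z^\omega$ minimize the weighted sum for $\alpha^\omega$ over $\Y(\A,U)$. This point is Geoffrion properly efficient, with trade-off bound $2s^{3/2}$.

\begin{corollary}\label{cor:lift}
Take $m=100s$ in \eqref{EP}, so that $N\le207s$. Let $\dim\V\le D$, and put
\[
\kappa:=\frac{\sqrt s}{40\ln(128N^3D)}.
\]
Then $\kappa z^\omega\notin\Y(\V,U)$ for at least half of all $\omega$. The same holds for $\Y_{\rm aff}(\widetilde U)$, for every spectrahedral lift of dimension at most $D-1$.
\end{corollary}

\begin{proof}
If $\kappa z^\omega\in\Y(\V,U)$, then \eqref{eq:good} holds. Now use Theorem~\ref{thm:lower} and Lemma~\ref{lem:lift}.
\end{proof}

In particular, a constant approximation factor on this problem of linear size requires dimension $e^{\Omega(\sqrt s)}$. For spaces of polynomial dimension, the order $\sqrt s$ cannot be raised by choosing another problem, as an elementary averaging argument shows.

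\begin{proposition}
Every problem \eqref{TCP} with $Q\subseteq U\subseteq\sqrt s\,\B^s$ satisfies $\Y(\A,U)\subseteq\Y(\Pol_2,U/\sqrt s)$. For \eqref{EP}, it follows that $\sqrt s\,\Y(\A,U)\subseteq\Y(\Pol_2,U)$.
\end{proposition}

\begin{proof}
For $\|u\|\le1$ and $\xi\in\{\pm1\}^s$, put $\mu_\xi(u):=2^{-s-1}(1+\langle\xi,u\rangle)^2$. Then
\[
\sum_\xi\mu_\xi(u)=\frac{1+\|u\|^2}2\le1,\qquad\sum_\xi\mu_\xi(u)\xi=u.
\]
If $y$ satisfies \eqref{eq:system} on $U$, the quadratic rule $y(0)+\sum_\xi\mu_\xi(u)(y(\xi)-y(0))$ therefore satisfies it on $U/\sqrt s$. In \eqref{EP}, a solution $(x,t,y)$ on $U/\sqrt s$ gives the solution $(x,\sqrt s\,t,\sqrt s\,y(\cdot/\sqrt s))$ on $U$.
\end{proof}

We now show that the dependence on $D$ in Theorem~\ref{thm:lower} is also nearly sharp for \eqref{EP}. Let $\mathcal G:=\{1-u_1^2,\ldots,1-u_s^2\}$ for the box and $\mathcal G:=\{s-\|u\|^2\}$ for the ball. The \emph{moment lift} $\widetilde U_\tau$ of order $\tau\ge1$ is the set of linear functionals $L$ on $\Pol_{2\tau}$ such that
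\[
L(1)=1,\qquad L(\phi^2)\ge0\ \ (\phi\in\Pol_\tau),\qquad L(h\phi^2)\ge0\ \ (h\in\mathcal G,\ \phi\in\Pol_{\tau-1}).
\]
This is a spectrahedron of dimension $\dim\Pol_{2\tau}-1$. It is bounded because $L(\|u\|^{2j})\le s^j$ for $j\le\tau$. The moments of the uniform distribution on $U$ give a strictly feasible point. The map $\pi(L):=(L(u_1),\ldots,L(u_s))$ takes values in $U$, since $L(u_\ell)^2\le L(u_\ell^2)$, and point evaluations show that it is onto. Hence the moment-SDP of \cite[Theorem~4.2]{JHY} computes all positive weighted sums over $\Y_{\rm aff}(\widetilde U_\tau)$ exactly.

\begin{theorem}[Matching moment lifts]\label{thm:upper}
Let $k\ge2$, let the family in \eqref{EP} be $2k$-wise independent, and put $C_k:=2^k+2\sqrt{(2k-1)!!}$. For every odd integer $d$ with $1\le d\le s^{(k-1)/(2k)}$,
\[
\frac{C_k\sqrt s}d\,\Y(\A,U)\subseteq\Y_{\rm aff}(\widetilde U_{kd}).
\]
\end{theorem}

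\begin{proof}
The rule below follows the idea of truncating frame coefficients and correcting the residual \cite{LV}. We use one round, with a polynomial truncation. Since $\frac1m\sum_ia_ia_i^\top=I$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\Bigl\|\frac1m\sum_ic_ia_i\Bigr\|^2\le\frac1m\sum_ic_i^2,\qquad\forall c\in\R^m.
\end{equation}
Let $(x,t)$ admit a feasible rule, and put $R:=\max_{u\in U}\|x\odot u\|$. The constraints and \eqref{eq:bessel} imply $R\le t+t/\sqrt s\le2t$. As the objectives are nonnegative, it suffices to find an affine rule on $\widetilde U_{kd}$ that is feasible for the same $x$ with $t$ replaced by $C_kR\sqrt s/(2d)$. If $R=0$, the zero rule works. Assume that $R>0$.

We first construct the truncation. For $\zeta=\sin\vartheta$, let
\[
S(\zeta):=\frac{\sin d\vartheta}{d\sin\vartheta}=\frac1d\sum_{|l|\le(d-1)/2}\cos2l\vartheta.
\]
This is a polynomial in $\zeta$ of degree $d-1$. On $[-1,1]$ it satisfies $|\zeta S|\le1/d$. Using $1-\cos2l\vartheta\le2l^2\zeta^2$, we also obtain
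\[
0\le1-S\le\min\{2,\ d^2\zeta^2/6\}\le d|\zeta|.
\]
Hence $\phi(\zeta):=\zeta\bigl(1-(1-S(\zeta))^{k-1}\bigr)$ has degree at most $kd$, and on $[-1,1]$
\begin{equation}\label{eq:phi}
|\phi(\zeta)|\le\frac{2^{k-1}}d,\qquad(\zeta-\phi(\zeta))^2\le d^{2k-2}\zeta^{2k}.
\end{equation}

Define the following polynomials in $u$:
\[
w:=\frac{x\odot u}R,\qquad\zeta_i:=\frac{\langle a_i,w\rangle}{\sqrt s},\qquad b:=\frac1m\sum_i\bigl(\zeta_i-\phi(\zeta_i)\bigr)a_i,
\]
\[
Y_i:=R\sqrt s\,\bigl(\phi(\zeta_i)+\langle a_i,b\rangle\bigr).
\]
Then $\frac1m\sum_iY_ia_i=x\odot u$ identically. So the affine rule $y_i(L):=L(Y_i)$ has zero residual in the last constraint of \eqref{EP}. It remains to bound $|L(Y_i)|$ for $L\in\widetilde U_{kd}$.

We have $R^2=\|x\|^2$ for the box and $R^2=s\|x\|_\infty^2$ for the ball. In either case, $1-\|w\|^2$ is a nonnegative combination of elements of $\mathcal G$ and squares of linear forms. The same is true of $1-\zeta_i^2$, because $\|w\|^2-\zeta_i^2$ is a positive semidefinite quadratic form.

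By the Markov--Luk\'acs theorem (see \cite{PR}), a polynomial of degree at most $2kd$ that is nonnegative on $[-1,1]$ equals $\sigma_0+(1-\zeta^2)\sigma_1$, where $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most $2kd$ and $2kd-2$. Thus \eqref{eq:phi} gives
\[
|L(\phi(\zeta_i))|\le\frac{2^{k-1}}d,\qquad\bigl(L(\zeta_i-\phi(\zeta_i))\bigr)^2\le L\bigl((\zeta_i-\phi(\zeta_i))^2\bigr)\le d^{2k-2}L(\zeta_i^{2k}).
\]

By $2k$-wise independence and comparison with Gaussian moments, the polynomial
\[
(2k-1)!!\,\|w\|^{2k}-\frac1m\sum_i\langle a_i,w\rangle^{2k}
\]
is a nonnegative combination of squares of monomials in $w$. Moreover, $L(\|w\|^{2k})\le1$, since $1-\|w\|^{2k}=(1-\|w\|^2)\sum_{j<k}\|w\|^{2j}$. With \eqref{eq:bessel}, these facts yield
\[
\|L(b)\|^2\le(2k-1)!!\,d^{2k-2}s^{-k}.
\]
Using $d^k\le s^{(k-1)/2}$, we conclude that $|\langle a_i,L(b)\rangle|\le\sqrt s\,\|L(b)\|\le\sqrt{(2k-1)!!}/d$. Therefore $|L(Y_i)|\le C_kR\sqrt s/(2d)$.
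\end{proof}

\begin{corollary}\label{cor:tight}
Let $k\ge2$, and consider \eqref{EP} with a $2k$-wise independent family of size $m\le2(2s)^k$. Let $D^*(\kappa)$ be the least dimension of a space $\V$ with $\kappa\Y(\A,U)\subseteq\Y(\V,U)$. If $3C_ks^{1/(2k)}\le\kappa\le\sqrt s$, then
\[
\frac{\sqrt s}{40\kappa}-\ln(64N^3)\ \le\ \ln D^*(\kappa)\ \le\ 6kC_k\frac{\sqrt s}\kappa\ln(s+1).
\]
The same bounds hold for $\ln(\tilde s+1)$, where $\tilde s$ is the least dimension of a spectrahedral lift with $\kappa\Y(\A,U)\subseteq\Y_{\rm aff}(\widetilde U)$.
\end{corollary}

\begin{proof}
The inclusion implies \eqref{eq:good} for every $\omega$, so the lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, let $d$ be the least odd integer with $d\ge C_k\sqrt s/\kappa$. Then $d\le3C_k\sqrt s/\kappa\le s^{(k-1)/(2k)}$, and Theorem~\ref{thm:upper} provides a lift with $\tilde s+1\le(s+1)^{2kd}$. Lemma~\ref{lem:lift} transfers the lower bound to lifts and the upper bound to spaces.
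\end{proof}

The obstruction comes from the decision rules and not from the shape of the Pareto front. For the problems in Corollary~\ref{cor:tight}, the proofs above show that the least feasible $t$ lies between $R/2$ and $3R$, where $R=\|x\|$ for the box and $R=\sqrt s\,\|x\|_\infty$ for the ball. A second-order cone program of linear size therefore approximates the fully adjustable front within a factor of six.

\section{Conclusion}\label{sect:5}
This paper examined how far the affinely adjustable approach to robust two-stage multiobjective optimization can be improved by changing the linear space of decision rules. On products of balls, a randomly oriented space of dimension $D$ is matched by polynomials of degree logarithmic in $D$ and in the problem size, after a fixed shrinking of the uncertainty set. On one problem of linear size, every space or spectrahedral lift of dimension $D$ loses a factor $\Omega(\sqrt s/\log(sD))$ at some Geoffrion properly efficient point. Moment lifts nearly attain this bound on explicit problems, in the range of Corollary~\ref{cor:tight}.

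The results do not cover schemes that choose new basis functions or a new partition for each weight vector. We also do not know whether other problems of polynomial size require dimension $\exp((\sqrt s/\kappa)^{c})$ for some constant $c>1$.

\end{document}
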